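\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathbf{K}}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Statistical Robust Chinese Remainder Theorem for Multiple Numbers: Exact MAP Clustering without a Cutting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To reconstruct $N$ numbers from $L$ unordered sets of noisy residues, one must decide which residues belong together. Du, Wang and Xiao found the maximum a posteriori (MAP) clustering conditioned on two events: the errors of each number span less than half of the common factor $\Gamma$ of the moduli, and some point of the circle modulo $\Gamma$ is covered by no error interval. At a fixed noise level, the second event has probability exponentially small in $N$. We first remove it. The MAP clustering conditioned on the first event alone is computed in $O(L^2N\log N+L^3\log(NL))$ operations, and so is the global optimum of the joint least squares problem that was previously treated by local search. We then remove the conditioning altogether. For arbitrary noise variances, a polynomial algorithm maximizes the exact wrapped Gaussian posterior, except on a set of observations of probability at most $2Le^{-c_0N}$, where $c_0>0$ is a small absolute constant. Some exceptional set is unavoidable unless $\mathrm{P}=\mathrm{NP}$, since the worst case is NP-hard for three moduli at every fixed noise level.
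\end{abstract}

\section{Introduction}

\noindent An undersampled receiver sees a frequency only modulo its sampling rate, and a phase detector sees a distance only modulo its wavelength. With several rates or wavelengths, the Chinese Remainder Theorem (CRT) restores the lost quotient. In practice the residues are noisy. Moreover, when several targets are present, each sampler reports a set of residues without labels. For moduli $m_l=\Gamma M_l$ with pairwise co-prime $M_l$, these difficulties have been approached in two ways.

\begin{itemize}
\item \textbf{Deterministic decoding:} One number can be robustly recovered from errors smaller than $\Gamma/4$ by the robust CRT (RCRT) of \cite{closed}; see \cite{guoxia} for recent work on non-uniform error bounds. For $N$ numbers, errors smaller than $\Gamma/(4N)$ are handled in \cite{TSP2018}, and errors smaller than $\Gamma/4$ in \cite{sparse}. In both works the labels are recovered from redundancy, which reduces the dynamic range to about $\Gamma(\prod_l M_l)^{1/N}$.

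\item \textbf{Statistical inference:} Maximum likelihood RCRT for one number is due to Wang, Li, Wang and Xia \cite{mle}. Du, Wang and Xiao \cite{source} introduced a Bayesian model for $N$ numbers at the full dynamic range, in which the task is to cluster points on the circle modulo $\Gamma$. Their Theorem~1 finds the MAP clustering among $NL$ candidates, conditioned on their Assumption~1. This assumption requires that every error interval be shorter than $\Gamma/2$ and that some \emph{cutting point} lie outside all of these intervals. The later version \cite{later} keeps the same assumption. Both papers also give an alternating scheme for a least squares approximation of the joint posterior, which reaches a local optimum.
\end{itemize}

A cutting point turns the circle into a line, on which sorting is optimal. But as $N$ grows, the error intervals cover the circle. To our knowledge, no polynomial algorithm for the MAP clustering was known in that situation when $L\ge3$. We prove the following.

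\begin{itemize}
\item The cutting point is unnecessary (Theorem~\ref{thm:one}). The MAP clustering conditioned only on the error intervals being shorter than $\Gamma/2$ is computable in $O(L^2N\log N+L^3\log(NL))$ operations. The same bound holds for the global optimum of the joint least squares problem, on every input.

\item The \emph{unconditional} MAP clustering, with no approximation of the wrapped Gaussian, is computable in polynomial time whenever the samples admit some clustering of width at most $\varepsilon\Gamma$ (Theorem~\ref{thm:two}). The constant $\varepsilon$ does not depend on $N$, $L$ or the variances. The narrow clustering need not be the true one, and it exists with probability at least $1-2Le^{-\varepsilon^2N/2}$ however strong the noise is (Corollary~\ref{cor}). Our value $\varepsilon=10^{-13}$ is not optimized, so this guarantee is of an asymptotic nature.

\item On arbitrary inputs the unconditional problem is NP-hard, already for $L=3$ and any fixed noise level (Theorem~\ref{thm:hard}).
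\end{itemize}

Several of our tools come from elsewhere. On the line, sorting is optimal for submodular costs by an inequality of Lorentz \cite{lorentz}. For two point sets on a circle and a convex cost, optimal matchings are cyclic shifts \cite{dss}, \cite[Theorem~2]{source}, and Delon, Salomon and Sobolevski \cite{dss} proved, by lifting to the line, that the cost is convex in the shift. We extend this to $L$ sets and obtain an L-convex function in the sense of Murota \cite{murota}. Such functions have been used for phase unwrapping in \cite{puma}. The wrapped Gaussian cost is periodic, and so it is neither convex nor submodular. To treat it, we adapt Ginibre's duplicate variable method \cite{ginibre} and two-point symmetrization \cite{bt}. The least squares problem is also related to Wasserstein barycenters, which are computable in polynomial time in fixed Euclidean dimension \cite{abb}. There, however, the mass of a sample may be split between clusters.

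Part II sets up the model. Part III removes the cutting point, and Part IV treats the exact posterior. Part V contains the probability bounds and the hardness result, and Part VI concludes.

\section{Background}

\noindent We use the model of \cite{source}, with $N,L\ge2$. The numbers $Y_1,\dots,Y_N$ are uniform on $[0,D)$, where $D=\Gamma\prod_lM_l$. The $l$th sampler reports
\[
R_{K_l(i),l}=\langle Y_i+\Delta_{il}\rangle_{m_l},\qquad i=1,\dots,N,
\]
where $\Delta_{il}\sim\mathcal N(0,\sigma_l^2)$ with known $\sigma_l>0$, and $K_l$ is a uniform random permutation. All these variables are independent. Write $\mu_i=\langle Y_i\rangle_\Gamma$ and $r_{il}=\langle R_{il}\rangle_\Gamma$. The tuple $\K=(K_1,\dots,K_L)$ defines a \emph{clustering} with clusters $r_i^{\K}=(r_{K_l(i),l})_{l=1}^L$. We identify tuples that differ only in the numbering of the clusters. Once the clustering is chosen, each $Y_i$ is estimated by RCRT for a single number \cite{closed,mle}.

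The \emph{spread} of $z\in\R^L$ is $\spr(z)=\max_lz_l-\min_lz_l$. A \emph{lift} of $z$ is a vector in $z+\Gamma\Z^L$. The \emph{width} of $z$ is the smallest spread of a lift, and the width of a clustering is the largest width of its clusters. The error interval $I_i$ is the arc from $\mu_i+\min_l\Delta_{il}$ to $\mu_i+\max_l\Delta_{il}$, of length $\Omega_i=\max_l\Delta_{il}-\min_l\Delta_{il}$. Assumption~1 of \cite{source} is the intersection of
\[
\mathcal E=\{\Omega_i<\Gamma/2\text{ for all }i\}
\]
with the event that the arcs $I_i$ do not cover the circle.

Put $w_l=1/(2\sigma_l^2)$, $W=\sum_lw_l$ and $\theta_l(t)=\sum_{j\in\Z}e^{-w_l(t+j\Gamma)^2}$. We use two costs for a cluster:
\begin{align}
c(z)&=-\log\int_0^\Gamma\prod_{l=1}^L\frac{\theta_l(z_l-\mu)}{\theta_l(0)}\,d\mu,\label{eq:c}\\
Q(z)&=\min_{\mu\in\R}\sum_lw_l(z_l-\mu)^2=\frac1W\sum_{l<m}w_lw_m(z_l-z_m)^2.\label{eq:Q}
\end{align}
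Both are even and are unchanged when a multiple of $\one=(1,\dots,1)$ is added to $z$. The cost $c$ is also $\Gamma$-periodic in each coordinate.

\begin{lm}\label{lm:post}
The posterior $\Pr(\K\mid R)$ is proportional to $\exp(-\sum_ic(r_i^{\K}))$. The conditional posterior $\Pr(\K\mid R,\mathcal E)$ vanishes unless every cluster has a lift $z_i$ with $\spr(z_i)<\Gamma/2$, and in that case it is proportional to $\exp(-\sum_iQ(z_i))$.
\end{lm}

\begin{proof}
By CRT, the residues of $\lfloor Y_i/\Gamma\rfloor$ modulo $M_1,\dots,M_L$ are independent and uniform. Hence the quotients $\lfloor R_{il}/\Gamma\rfloor$ are independent of $(\mu,\Delta,\K)$ and can be discarded. Given $\K$, the clusters are independent, each with density proportional to
\[
\int_0^\Gamma\sum_{j\in\Z^L}e^{-\sum_lw_l(z_l+j_l\Gamma-\mu)^2}d\mu=\sqrt{\pi/W}\sum_{j\in\Z^L/\Z\one}e^{-Q(z+\Gamma j)}.
\]
The left side is proportional to $e^{-c(z)}$. The term $j$ on the right comes from error vectors of spread $\spr(z+\Gamma j)$, so $\mathcal E$ retains only the terms of spread less than $\Gamma/2$. There is at most one such term, because the difference of two such lifts has spread less than $\Gamma$.
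\end{proof}

The alternating scheme of \cite{source} addresses the joint least squares objective
\begin{equation}\label{eq:J}
J(\K,\mu)=\sum_{i=1}^N\sum_{l=1}^Lw_l\,d_\Gamma^2(\mu_i,r_{K_l(i),l}),\qquad d_\Gamma(a,b)=\min_{j\in\Z}|a-b+j\Gamma|.
\end{equation}
Running times count arithmetic operations and comparisons on real numbers. In Part IV, an evaluation of the one-dimensional integral (\ref{eq:c}) also counts as one operation. Table~\ref{tab} collects the notation.

\begin{table}[h]
\caption{List of Notations}\label{tab}
\centering
\begin{tabular}{ll}
\hline
Notation & Explanation\\
\hline
$N$, $L$ & Number of unknowns, number of moduli\\
$r_{il}$, $\K$ & Samples modulo $\Gamma$, clustering\\
$c$, $Q$ & Exact cost and quadratic cost of a cluster\\
$x_l(k)$ & Sorted samples of sampler $l$, extended periodically\\
$s$, $\Phi_g(s)$ & Shift vector, cost of its cyclic clustering\\
$\one_S$, $e_l$ & Indicator vectors of $S$ and of $\{l\}$\\
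$\wedge$, $\vee$ & Coordinatewise minimum and maximum\\
\hline
\end{tabular}
\end{table}

\section{Algorithm One: Conditional MAP Clustering without a Cutting Point}

\noindent In this section we replace the common cutting point by one cyclic shift for each sampler. There are $N^{L-1}$ clusterings of this kind, but their cost is a discrete convex function of the shifts.

Let $x_l(1)\le\dots\le x_l(N)$ be the sorted values of $r_{1l},\dots,r_{Nl}$, and extend $x_l$ to $\Z$ by $x_l(k+N)=x_l(k)+\Gamma$. For $k\in\Z^L$ write $x(k)=(x_l(k_l))_{l=1}^L$.

\begin{df}
The \emph{cyclic clustering} with shift $s\in\Z^L$ has the lifted clusters $x(s+i\one)$, $i=1,\dots,N$. A function $g:\R^L\to\R\cup\{+\infty\}$ is \emph{admissible} if $g(z+t\one)=g(z)$ for all $t\in\R$ and $g$ is submodular, that is, $g(z\wedge z')+g(z\vee z')\le g(z)+g(z')$. We put
\[
\Phi_g(s)=\sum_{i=1}^Ng(x(s+i\one)).
\]
\end{df}

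For admissible $g$, the sum may be taken over any $N$ consecutive values of $i$, so $\Phi_g(s+\one)=\Phi_g(s)$. Since each $x_l$ is nondecreasing, $\Phi_g$ is submodular. The sets $\{\spr\le\omega\}$ and $\{\spr<\omega\}$ are convex and closed under $\wedge$ and $\vee$. Therefore an admissible function remains admissible when it is set to $+\infty$ outside such a set. The cost $Q$ is admissible by (\ref{eq:Q}).

\begin{lm}\label{lm:uncross}
Let $g$ be admissible, and let $z_1,\dots,z_N$ be lifts of the clusters of any clustering. Then $\Phi_g(s)\le\sum_ig(z_i)$ for some $s\in\Z^L$.
\end{lm}

\begin{proof}
Write $z_i=x(k^i)$, where for each $l$ the integers $k^1_l,\dots,k^N_l$ form a complete residue system modulo $N$. Consider the nonnegative integer
\[
P=\sum_i\sum_{l<m}(k^i_l-k^i_m)^2.
\]
Suppose that $u=k^i$ and $v=k^j+tN\one$ are incomparable in the coordinatewise order, for some $i\ne j$ and $t\in\Z$. Replace $k^i,k^j$ by $u\wedge v,u\vee v$. This preserves the complete residue systems, and by admissibility it does not increase $\sum_ig(x(k^i))$. Each pair of coordinates with $u_l>v_l$ and $u_m<v_m$ lowers $P$ by $2(u_l-v_l)(v_m-u_m)>0$. The contribution of every other pair is unchanged. So the process stops.

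At that point $\{k^i+tN\one:1\le i\le N,\ t\in\Z\}$ is a chain. Each coordinate maps this chain bijectively onto $\Z$ and preserves its order. Thus consecutive elements differ by $\one$, and the chain equals $s+\Z\one$ for some $s$.
\end{proof}

We next describe the feasible shifts. Let $0<\omega\le\Gamma$. All vectors $x(s+i\one)$ have spread at most $\omega$ exactly when
\begin{equation}\label{eq:diff}
s_l-s_m\le u_{lm}\quad(l\ne m),\qquad u_{lm}=\max\{t\in\Z:\ x_l(k+t)-x_m(k)\le\omega\text{ for all }k\}.
\end{equation}
The strict version, with $<\omega$, is analogous. We have $-N\le u_{lm}<2N$. Binary search finds all $u_{lm}$ in $O(L^2N\log N)$ operations. The Bellman--Ford algorithm then finds a solution of (\ref{eq:diff}), or shows that there is none, in $O(L^3)$ operations. Every solution has $\spr(s)\le2N$.

The next lemma is the standard steepest descent bound for L-convex functions \cite{murota,ks}. We include its short proof.

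\begin{lm}\label{lm:descent}
Let $g$ be admissible and infinite outside $\{\spr\le\Gamma\}$, and let $\Phi_g(s^0)<\infty$. Define $s^{t+1}=s^t+\one_S$, where $S\subseteq\{1,\dots,L\}$ minimizes $\Phi_g(s^t+\one_S)$. Then $s^{4N}$ minimizes $\Phi_g$.
\end{lm}

\begin{proof}
We show by induction that $s^t$ minimizes $\Phi_g$ on the box $B_t=\{v:s^0\le v\le s^0+t\one\}$. Let $v\in B_{t+1}$. Since $v\wedge s^t\in B_t$, submodularity gives $\Phi_g(v')\le\Phi_g(v)$ for $v'=v\vee s^t$. The vector $v'\vee(s^t+\one)$ lies in $B_t+\one$, on which $s^t+\one$ is optimal. So submodularity also gives $\Phi_g(v'\wedge(s^t+\one))\le\Phi_g(v')$. As $v'\wedge(s^t+\one)$ has the form $s^t+\one_S$, the induction step follows. Finally, every feasible $v$ has $\spr(v-s^0)\le4N$, so a translate of $v$ by a multiple of $\one$ lies in $B_{4N}$.
\end{proof}

For the quadratic cost, a network flow algorithm is faster.

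\begin{thm}\label{thm:one}
For arbitrary samples and variances, each of the following can be computed in $O(L^2N\log N+L^3\log(NL))$ operations:
\begin{itemize}
\item[(a)] a clustering that maximizes $\Pr(\K\mid R,\mathcal E)$, or the conclusion that the samples are incompatible with $\mathcal E$;
\item[(b)] a global minimizer of $J(\K,\mu)$.
\end{itemize}
In both cases the clustering returned is cyclic.
\end{thm}

\begin{proof}
For (a), let $g=Q$ on $\{\spr<\Gamma/2\}$ and $g=+\infty$ elsewhere. By Lemmas~\ref{lm:post} and~\ref{lm:uncross}, the samples are compatible with $\mathcal E$ exactly when $\Phi_g$ takes a finite value, and then any minimizer of $\Phi_g$ gives a conditional MAP clustering.

For (b), let $g=Q$ on $\{\spr\le\Gamma\}$ and $g=+\infty$ elsewhere. Given $(\K,\mu)$, lift each coordinate of the $i$th cluster to within $\Gamma/2$ of $\mu_i$. These lifts satisfy $\sum_ig(z_i)\le J(\K,\mu)$, so $\min\Phi_g\le\min J$ by Lemma~\ref{lm:uncross}. Conversely, take the cyclic clustering with shift $s$ and put $\mu_i=\langle W^{-1}\sum_lw_lx_l(s_l+i)\rangle_\Gamma$. Then $J\le\Phi_g(s)$. So again it suffices to minimize $\Phi_g$.

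In both cases the feasible set is of the form (\ref{eq:diff}), and on it
\begin{equation}\label{eq:pair}
\Phi_g(s)=\frac1W\sum_{l<m}w_lw_mf_{lm}(s_l-s_m),\qquad f_{lm}(t)=\sum_{k=1}^N(x_l(k+t)-x_m(k))^2.
\end{equation}
The function $(a,b)\mapsto f_{lm}(a-b)=\sum_k(x_l(k+a)-x_m(k+b))^2$ is submodular. Applying this to $(t+1,0)$ and $(t,1)$ gives $2f_{lm}(t)\le f_{lm}(t+1)+f_{lm}(t-1)$, so $f_{lm}$ is convex. Its values for $|t|\le2N$ are obtained from prefix sums and one correlation of length $O(N)$, which takes $O(N\log N)$ operations by the fast Fourier transform.

Normalize $s_1=0$. We must minimize a sum of convex functions of pairwise differences of $L$ integer variables, subject to bounds of magnitude at most $U=2N$ on the variables and their differences. This is the convex cost integer dual network flow problem. Ahuja, Hochbaum and Orlin \cite{aho} solve it in $O(L^3\log(LU))$ operations when each function value is available in constant time.
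\end{proof}

The next example shows that the candidates of \cite[Theorem~1]{source}, obtained by cutting at one point and sorting, do not suffice for Theorem~\ref{thm:one}.

\begin{ex}
Let $\Gamma=15$, and let the three sample sets be $\{3,5,7\}$, $\{8,10,12\}$ and $\{0,2,13\}$. The cyclic clustering $(3,-3,0)$, $(5,8,2)$, $(7,10,13)$ has width $6<\Gamma/2$. Rotation by $5$ permutes the three sets, so it is enough to examine cuts in $(0,2)$, $(2,3)$ and $(3,5)$. After sorting, these produce the clusters $(5,10,13)$, $(3,8,13)$ and $(5,8,13)$ respectively, of widths $8$, $10$ and $8$. Hence every cut yields a clustering whose posterior given $\mathcal E$ is zero.
\end{ex}

\begin{algorithm}[h]
\caption{MAP Clustering Conditioned on $\mathcal E$}
\textbf{Input:} Moduli $m_l=\Gamma M_l$, weights $w_l$ and residues $R_{il}$.

1. Reduce the residues modulo $\Gamma$ and sort them to obtain $x_1,\dots,x_L$.

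2. Form the constraints (\ref{eq:diff}) for spread less than $\Gamma/2$. If they have no solution, report that $\mathcal E$ has failed.

3. Tabulate the functions $f_{lm}$ and minimize (\ref{eq:pair}) under these constraints.

4. Apply RCRT for a single number to each cluster of the resulting cyclic clustering.

\textbf{Output:} The clustering and $\hat Y_1,\dots,\hat Y_N$.
\end{algorithm}

\section{Algorithm Two: Unconditional MAP Clustering for the Exact Wrapped Gaussian Model}

\noindent We now minimize $\sum_ic(r_i^{\K})$ over all clusterings. Lemma~\ref{lm:uncross} does not apply directly, because $c$ is not submodular. We first show that $c$ is submodular on a quarter of the circle. We then build an admissible function $g$ that equals $c$ on narrow clusters and is at most $c$ on a suitable lift of every cluster. Finally we show that the optimal clusters for $g$ are narrow, so that they are optimal for $c$ as well.

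Rescale so that $\Gamma=2\pi$, and put
\[
V_l(t)=\log\frac{\theta_l(0)}{\theta_l(t)},\qquad\kappa_l=V_l''(0),\qquad\kappa=\sum_l\kappa_l,\qquad\bar\kappa=\min(1,\kappa),\qquad H_l=\kappa_l\bar\kappa.
\]
All estimates for the $l$th coordinate will be absolute multiples of $H_l$. This is what makes the result uniform in $L$ and in the variances. We fix
\[
\varepsilon=10^{-13},\qquad\delta=2\pi\varepsilon,\qquad h=10^{-4},\qquad\eta=\frac1{1600},\qquad\lambda_l=\frac{H_l}{160},\qquad\mathcal C=\{z:\spr(z)\le\pi/2\}.
\]

By Poisson summation, $\theta_l(t)$ is proportional to $\sum_nq_l^{n^2}e^{\mathrm int}$ with $q_l=e^{-\sigma_l^2/2}$. Jacobi's triple product therefore gives
\begin{equation}\label{eq:prod}
e^{-V_l(t)}=\prod_{n\ge1}\frac{1+\beta_{ln}\cos t}{1+\beta_{ln}},\qquad\beta_{ln}=\frac{2q_l^{2n-1}}{1+q_l^{4n-2}}\in(0,1).
\end{equation}
The product converges uniformly together with its derivatives, and $\kappa_l=\sum_n\beta_{ln}/(1+\beta_{ln})>0$.

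\begin{lm}\label{lm:V}
The even, $2\pi$-periodic function $V_l$ has the following properties.
\begin{itemize}
\item[(a)] For $t,u\in[0,\pi]$,
\[
V_l(t)\ge\kappa_l(1-\cos t),\qquad V_l'(t)\ge\kappa_l\sin t,\qquad V_l(t+u)-V_l(t-u)\ge2\kappa_l\sin t\sin u.
\]
\item[(b)] $V_l''(t)\ge\kappa_l\cos t$ for $|t|\le\pi/2$.
\item[(c)] $V_l''(t)\le\kappa_l$ for all $t$, and $|V_l'(t)|\le\kappa_l|t|$ for $|t|\le\pi$.
\end{itemize}
\end{lm}

\begin{proof}
As a function of $v=\cos t$, $V_l$ has derivative $-\sum_n\beta_{ln}/(1+\beta_{ln}v)\le-\kappa_l$. Together with $\cos(t-u)-\cos(t+u)=2\sin t\sin u$, this gives (a). Next,
\[
V_l''(t)=\sum_n\frac{\beta_{ln}}{1+\beta_{ln}v}\cdot\frac{\beta_{ln}+v}{1+\beta_{ln}v}.
\]
For $v\ge0$ the first factor is at least $\beta_{ln}/(1+\beta_{ln})$ and the second is at least $v$. This gives (b).

For (c) we use the one-dimensional case of the inequality of Regev and Stephens-Davidowitz for Gaussians on lattices \cite{rsd}, which states that $\theta_l(t)^2\theta_l(u)^2\le\theta_l(0)^2\theta_l(t+u)\theta_l(t-u)$. Equivalently,
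\[
V_l(t+u)+V_l(t-u)-2V_l(t)\le2V_l(u).
\]
Divide by $u^2$ and let $u\to0$ to get $V_l''\le\kappa_l$. The bound on $V_l'$ follows because $V_l'(0)=0$ and $V_l'\ge0$ on $[0,\pi]$.
\end{proof}

Let $\E_z$ denote expectation over $\mu\in(-\pi,\pi]$ with density proportional to $\exp(-\sum_lV_l(z_l-\mu))$. With $X_l=V_l'(z_l-\mu)$, differentiation of (\ref{eq:c}) gives
\begin{equation}\label{eq:der}
\partial_lc=\E_zX_l,\qquad\partial_l\partial_mc=-\Cov_z(X_l,X_m)\quad(l\ne m),\qquad\partial_l^2c=\E_zV_l''(z_l-\mu)-\Var_zX_l.
\end{equation}

\begin{lm}\label{lm:quarter}
The function $c$ is convex and submodular on $\mathcal C$. If $z,z'\in\mathcal C$ and $z_l=z_l'$, then
\begin{equation}\label{eq:lip}
|\partial_lc(z)-\partial_lc(z')|\le10H_l\|z-z'\|_\infty.
\end{equation}
In particular, $|\partial_lc(z)|\le10H_l\spr(z)$ on $\mathcal C$.
\end{lm}

\begin{proof}
We first show that $\Cov_z(X_l,X_m)\ge0$ for $z\in\mathcal C$ and $l\ne m$, using the method of \cite{ginibre}. Translate $z$ into $[0,\pi/2]^L$. Write the covariance as $\frac12\E[(X_l-X_l')(X_m-X_m')]$, where the primes refer to an independent copy $\mu'$ of $\mu$. Substitute $\mu=a+b$ and $\mu'=a-b$, which preserves the uniform measure on the torus. The covariance becomes a positive multiple of
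\begin{equation}\label{eq:gin}
\int_0^{2\pi}\!\!\int_0^{2\pi}\partial_bP_l\,\partial_bP_m\prod_{k\ne l,m}P_k\;da\,db,\qquad P_k=e^{-V_k(a+b-z_k)-V_k(a-b-z_k)}.
\end{equation}
It suffices to prove nonnegativity when the products (\ref{eq:prod}) are truncated. With $u=\cos(a-z_k)$ and $v=\cos b$,
\[
(1+\beta\cos(a+b-z_k))(1+\beta\cos(a-b-z_k))=1-\beta^2+2\beta uv+\beta^2u^2+\beta^2v^2.
\]
Here $u=\cos z_k\cos a+\sin z_k\sin a$ with $\cos z_k,\sin z_k\ge0$. So $P_k$ is a polynomial in $\cos a,\sin a,\cos b$ with nonnegative coefficients, and $\partial_bP_k$ is $-\sin b$ times such a polynomial. The integrand of (\ref{eq:gin}) is thus a nonnegative combination of terms $\cos^ia\,\sin^ja\,\cos^nb\,\sin^2b$. Such a term is nonnegative if $i,j,n$ are all even, and has integral zero otherwise. This proves that $\partial_l\partial_mc\le0$ on $\mathcal C$.

By translation invariance, the rows of the Hessian of $c$ sum to zero. On $\mathcal C$ the Hessian is therefore a graph Laplacian with nonnegative weights, and $c$ is convex there. For $z,z'\in\mathcal C$, the parallelogram with vertices $z\wedge z'$, $z$, $z\vee z'$, $z'$ lies in $\mathcal C$. Its two edge vectors are nonnegative and have disjoint supports. Integrating the mixed derivative over it gives submodularity.

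Finally, $\sum_{m\ne l}|\partial_l\partial_mc|=\partial_l^2c$ on $\mathcal C$. By (\ref{eq:der}) and Lemma~\ref{lm:V}(c), the right side is at most $\kappa_l$. The left side is at most $\pi^2\kappa_l\kappa$, because $|X_m|\le\pi\kappa_m$ for all $m$. Hence both are at most $10H_l$, and integration along a segment gives (\ref{eq:lip}). For the last claim take $z'=z_l\one$, where the gradient vanishes because $c$ is even and translation invariant.
\end{proof}

The next lemma shows that a cluster wider than a quarter of the circle can be improved by folding it across a diameter, even if we pay for moving its points.

\begin{lm}\label{lm:fold}
If $y\in\R^L$ has width greater than $\pi/2$, then there is a $y'$ with
\[
c(y')+\sum_l\lambda_l\,d_{2\pi}(y_l,y_l')<c(y).
\]
\end{lm}

\begin{proof}
We first choose the diameter. Call $\varphi\in\R/\pi\Z$ \emph{separating} if the numbers $\sin(y_l-\varphi)$ include both a positive and a negative one. If $\varphi$ is not separating, then one of the two open half circles it bounds lies in a gap between consecutive points $y_l$. All gaps are shorter than $3\pi/2$, and at most one is longer than $\pi$. So the separating $\varphi$ have measure greater than $\pi/2$.

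For any random angle $X$ we can write $\E\sin^2(X-\varphi)=\frac12(1-\rho\cos2(\varphi-\varphi_0))$ with $0\le\rho\le1$. Since $5/7>\cos(\pi/4)$, this is less than $1/7$ only on a set of $\varphi$ of measure at most $\pi/4$. Applying this twice, we find a separating $\varphi$ with
\begin{equation}\label{eq:axis}
\E_y\sin^2(\mu-\varphi)\ge\frac17,\qquad\sum_l\kappa_l\sin^2(y_l-\varphi)\ge\frac\kappa7.
\end{equation}

Rotate so that $\varphi=0$, and take $y_l\in[-\pi,\pi]$. Let $A$ and $B$ be the sums of $\kappa_l|\sin y_l|$ over $y_l\ge0$ and over $y_l<0$ respectively. After replacing $y$ by $-y$ if necessary, $A\ge B>0$. By (\ref{eq:axis}), $2A\ge\kappa/7$. Put $y_l'=|y_l|$. Since $d_{2\pi}(t,-t)\le\pi|\sin t|$,
\begin{equation}\label{eq:pay}
\sum_l\lambda_l\,d_{2\pi}(y_l,y_l')\le\frac\pi{160}\bar\kappa B<\frac{\bar\kappa B}{50}.
\end{equation}

For $t\in[0,\pi]$, let $\alpha(t)$ and $\alpha'(t)$ be the sums of $\frac12[V_l(y_l'+t)-V_l(y_l'-t)]$ over $y_l\ge0$ and over $y_l<0$ respectively. By Lemma~\ref{lm:V}(a), $\alpha(t)\ge A\sin t$ and $\alpha'(t)\ge B\sin t$. Up to a common factor depending on $t$, the integrand of (\ref{eq:c}) at $\mu=\pm t$ is $e^{\pm(\alpha-\alpha')}$ for $y$ and $e^{\pm(\alpha+\alpha')}$ for $y'$. Put $\Psi(a,b)=\log\cosh(a+b)-\log\cosh(a-b)$. Jensen's inequality gives
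\[
c(y)-c(y')=\log\E_y\,e^{\Psi(\alpha(|\mu|),\alpha'(|\mu|))}\ge\E_y\Psi(\alpha(|\mu|),\alpha'(|\mu|)).
\]
On $[0,\infty)^2$, $\Psi$ is nondecreasing in each argument. For $a\ge b\ge0$ we have $\partial_b\Psi=\tanh(a+b)+\tanh(a-b)\ge\tanh2a$, and so $\Psi(a,b)\ge b\tanh2a$. With $v=|\sin\mu|$, concavity of $\tanh$ on $[0,\infty)$ now yields
\[
\Psi(\alpha,\alpha')\ge\Psi(Av,Bv)\ge Bv\tanh(\bar\kappa v/7)\ge\tanh(1/7)\,\bar\kappa Bv^2\ge0.14\,\bar\kappa Bv^2.
\]
By (\ref{eq:axis}), $c(y)-c(y')\ge\bar\kappa B/50$. Comparing with (\ref{eq:pay}) completes the proof.
\end{proof}

We can now define the admissible substitute for $c$:
\begin{equation}\label{eq:g}
g(z)=\min_{y\in\mathcal C}\Big[c(y)+\sum_l\lambda_l|z_l-y_l|\Big],\qquad z\in\R^L.
\end{equation}
It is used only in the analysis.

\begin{lm}\label{lm:g}
The function $g$ in (\ref{eq:g}) is finite, even, convex and admissible, and $\Phi_g$ attains its minimum. Moreover,
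\begin{itemize}
\item[(a)] $g(z)=c(z)$ whenever $\spr(z)\le\eta$;
\item[(b)] every $z\in\R^L$ has a lift $\tilde z$ with $g(\tilde z)\le c(z)$.
\end{itemize}
\end{lm}

\begin{proof}
The minimum in (\ref{eq:g}) exists because $c$ is bounded and continuous and $\mathcal C$ is closed. By Lemma~\ref{lm:quarter}, the bracket is convex and submodular in $(z,y)\in\R^L\times\mathcal C$. Both properties pass to $g$: if $y,y'$ are minimizers for $z,z'$, use their convex combinations, or $y\wedge y'$ and $y\vee y'$, as competitors. Evenness and translation invariance are inherited from $c$. Also $g(z)\ge\min c+(\min_l\lambda_l)(\spr(z)-\pi/2)$. So the sublevel sets of $\Phi_g$ are finite modulo $\Z\one$, and the minimum is attained.

If $\spr(z)\le\eta$, then $|\partial_lc(z)|\le10H_l\eta=\lambda_l$. By convexity, $c(y)\ge c(z)-\sum_l\lambda_l|z_l-y_l|$ for all $y\in\mathcal C$. This gives (a).

For (b), let $y$ minimize $c(y)+\sum_l\lambda_ld_{2\pi}(z_l,y_l)$ over the torus. The minimum is at most $c(z)$. By Lemma~\ref{lm:fold} and the triangle inequality, $y$ has width at most $\pi/2$. Lift $y$ into $\mathcal C$, and lift each $z_l$ to a point nearest to $y_l$.
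\end{proof}

To keep the optimal clusters for $g$ narrow, we need a lower bound that complements (\ref{eq:lip}).

\begin{lm}\label{lm:force}
Let $T\subset\{1,\dots,L\}$ satisfy $\sum_{m\in T}\kappa_m\ge\kappa/2$, and let $l\notin T$. Then $\partial_lc(-h\one_T)\ge hH_l/200$.
\end{lm}

\begin{proof}
Put $U(t)=\sum_{m\notin T}V_m(t)+\sum_{m\in T}V_m(t-h)$, and let $p$ be the probability density on the circle proportional to $e^{-U}$. By (\ref{eq:der}) with $t=-\mu$,
\[
\partial_lc(-h\one_T)=\int_0^\pi V_l'(t)\,[p(t)-p(-t)]\,dt.
\]
Lemma~\ref{lm:V}(a) gives $U(-t)-U(t)\ge\kappa\sin t\sin h$ on $[0,\pi]$. Using $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, we obtain
\begin{equation}\label{eq:force}
\partial_lc(-h\one_T)\ge\kappa_l\sin h\int_0^\pi\Big(\frac1{\kappa\sin^2t}+\frac{\sin h}{\sin t}\Big)^{-1}p(t)\,dt.
\end{equation}

Since $U'(0)<0<U'(h)$, there is a $\nu\in(0,h)$ with $U'(\nu)=0$. Then
\[
\frac\kappa2\sin(h-\nu)\le\sum_{m\in T}V_m'(h-\nu)=\sum_{m\notin T}V_m'(\nu)\le\frac\kappa2\nu,
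\]
so $\nu\ge0.49h$. We claim that for $|t|\le h$ and $|u|\le\pi$,
\[
\kappa_mu^2/6\le V_m(t+u)-V_m(t)-uV_m'(t)\le\kappa_mu^2/2.
\]
The upper bound is Lemma~\ref{lm:V}(c). For $|u|\le1$ the lower bound follows from Lemma~\ref{lm:V}(b), as $\cos(1+h)>1/3$. For $1\le|u|\le\pi$, parts (a) and (c) bound the middle expression from below by
\[
\kappa_m(1-\cos u-h-h^2/2-h|u|)\ge\kappa_mu^2(2/\pi^2-3h)\ge\kappa_mu^2/6.
\]
Summing the claim over $m$ gives $\kappa u^2/6\le U(\nu+u)-U(\nu)\le\kappa u^2/2$ for $|u|\le\pi$.

Let $\rho=\min(1,\kappa^{-1/2})$, so that $\kappa\rho^2=\bar\kappa$. Then $\int_{-\pi}^\pi e^{-\kappa u^2/6}du\le2\pi\rho$. On the interval $[\nu+\rho/2,\nu+\rho]$ we therefore have $p\ge e^{-1/2}/(2\pi\rho)\ge1/(11\rho)$, so this interval has probability at least $1/22$. On the same interval, $\sin t\ge0.83t\ge0.4\max(\rho,h)$. So the bracket in (\ref{eq:force}) is at most $6.25/\bar\kappa+2.5\le9/\bar\kappa$ there. Hence the right side of (\ref{eq:force}) is at least $H_l\sin h/198\ge hH_l/200$.
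\end{proof}

\begin{lm}\label{lm:narrow}
Suppose that the samples admit a clustering of width at most $\delta$. If $s$ minimizes $\Phi_g$, with $g$ as in (\ref{eq:g}), then $\spr(x(s+i\one))<\eta$ for all $i$.
\end{lm}

\begin{proof}
Apply Lemma~\ref{lm:uncross} to the function that is $0$ on $\{\spr\le\delta\}$ and $+\infty$ elsewhere. After shifting the index of each sequence $x_l$, we may assume that
\begin{equation}\label{eq:close}
|x_l(k)-x_m(k)|\le\delta\qquad\text{for all }k,l,m.
\end{equation}
Add a multiple of $\one$ to $s$ so that $0$ is a median of the $s_m$ with respect to the weights $\kappa_m$. Then both $T=\{m:s_m\le0\}$ and $\{m:s_m\ge0\}$ have weight at least $\kappa/2$.

We first bound the subgradients of $g$. Let $\xi$ be a subgradient at $z$, and let $z'\ge z$ satisfy $z_l'=z_l$ and $\spr(z')<\eta$. For $t>0$, convexity and submodularity give
\[
t\xi_l\ge g(z)-g(z-te_l)\ge g(z')-g(z'-te_l).
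\]
Since $g=c$ near $z'$, it follows that $\xi_l\ge\partial_lc(z')$. Now let $l\notin T$, and suppose that $z_m\le z_l+\delta$ for all $m$. Taking $z_m'=z_l+\delta$ for $m\ne l$ and using Lemma~\ref{lm:quarter}, we get
\begin{equation}\label{eq:weak}
\xi_l\ge-10\delta H_l.
\end{equation}
If in addition $z_m\le z_l-h$ for all $m\in T$, we may take $z_m'=z_l-h$ on $T$ instead. Then (\ref{eq:lip}) and Lemma~\ref{lm:force} give
\begin{equation}\label{eq:strong}
\xi_l\ge(h/200-10\delta)H_l.
\end{equation}

Let $a=\max_ls_l\ge0$. We claim that $x_n(k+a)-x_n(k)\le3h$ for all $n$ and $k$. Suppose that this fails for some $n$ and $k$. Then $a\ge1$, and $S=\{l:s_l=a\}$ is disjoint from $T$. For each $i=k-N+1,\dots,k$, let $z$ move along the segment from $x(s-\one_S+i\one)$ to $x(s+i\one)$. Only the coordinates $l\in S$ move. Over the $N$ segments, $z_l$ increases through the interval $[x_l(k+a)-2\pi,\,x_l(k+a)]$ exactly once.

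Fix $l\in S$. By (\ref{eq:close}), the coordinates in $S$ stay within $\delta$ of one another. For $m\notin S$ we have $z_m\le x_m(i+a-1)\le z_l+\delta$. So (\ref{eq:weak}) holds throughout. For $m\in T$,
\[
z_m\le x_m(k)\le x_n(k)+\delta<x_n(k+a)-3h+\delta\le x_l(k+a)-3h+2\delta<x_l(k+a)-2h.
\]
So (\ref{eq:strong}) holds whenever $z_l\ge x_l(k+a)-h$. At almost every point of a segment, the derivative of the convex function $g$ along the segment is the inner product of the direction with any subgradient. Integrating over all segments, we find
\[
\Phi_g(s)-\Phi_g(s-\one_S)\ge\sum_{l\in S}H_l\Big(\frac{h^2}{200}-20\pi\delta\Big)>0,
\]
since $h^2/200=5\cdot10^{-11}$ and $20\pi\delta<4\cdot10^{-11}$. This contradicts the minimality of $s$ and proves the claim.

Thus $0\le x_l(i+s_l)-x_l(i)\le3h$ whenever $s_l\ge0$. As $g$ is even, the same argument applies to the sequences $k\mapsto-x_l(-k)$ and the shift $-s$. It gives $0\le x_l(i)-x_l(i+s_l)\le3h$ whenever $s_l\le0$. By (\ref{eq:close}), $\spr(x(s+i\one))\le6h+\delta<\eta$.
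\end{proof}

Let $c_{\mathcal C}$ be equal to $c$ on $\mathcal C$ and to $+\infty$ elsewhere. It is admissible by Lemma~\ref{lm:quarter}.

\begin{thm}\label{thm:two}
Let $N$, $L$ and $\sigma_1,\dots,\sigma_L>0$ be arbitrary. Suppose that the samples admit some clustering of width at most $\varepsilon\Gamma$, where $\varepsilon=10^{-13}$. Then every minimizer of $\Phi_{c_{\mathcal C}}$ gives a cyclic clustering that maximizes the exact posterior $\Pr(\K\mid R)$ over all $(N!)^{L-1}$ clusterings. The hypothesis can be tested, and a minimizer found, with a number of operations polynomial in $N$ and $L$.
\end{thm}

\begin{proof}
Let $\K$ be any clustering, and let $\tilde z_i$ be the lifts of its clusters given by Lemma~\ref{lm:g}(b). Let $s^*$ minimize $\Phi_g$. Then
\[
\sum_ic(r_i^{\K})\ge\sum_ig(\tilde z_i)\ge\Phi_g(s^*)=\Phi_{c_{\mathcal C}}(s^*)\ge\min\Phi_{c_{\mathcal C}}.
\]
The second inequality is Lemma~\ref{lm:uncross}, and the equality follows from Lemmas~\ref{lm:narrow} and~\ref{lm:g}(a). The last quantity is the total cost $\sum_i c$ of a cyclic clustering. By Lemma~\ref{lm:post}, that clustering is a MAP clustering.

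By Lemma~\ref{lm:uncross}, the hypothesis is equivalent to the solvability of (\ref{eq:diff}) with $\omega=\varepsilon\Gamma$. Any solution serves as $s^0$ in Lemma~\ref{lm:descent}. Each of the $4N$ steps minimizes the submodular function $S\mapsto\Phi_{c_{\mathcal C}}(s^t+\one_S)$. Take $u_{lm}$ from (\ref{eq:diff}) with $\omega=\Gamma/4$. The function is finite exactly on those $S$ for which $l\in S$ implies $m\in S$ whenever $s^t_l-s^t_m=u_{lm}$. These sets form an explicitly given ring family, that is, a family closed under union and intersection. A real submodular function on such a family can be minimized with a number of evaluations and arithmetic operations polynomial in $L$ \cite{schrijver}. Each evaluation needs $N$ values of $c$.
\end{proof}

\begin{algorithm}[h]
\caption{Unconditional MAP Clustering}
\textbf{Input:} Moduli $m_l=\Gamma M_l$, variances $\sigma_l^2$ and residues $R_{il}$.

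1. Reduce the residues modulo $\Gamma$ and sort them to obtain $x_1,\dots,x_L$.

2. Find a solution $s$ of (\ref{eq:diff}) with $\omega=\varepsilon\Gamma$. If there is none, stop without an answer.

3. Repeat $4N$ times: find $S$ minimizing $\Phi_{c_{\mathcal C}}(s+\one_S)$, and replace $s$ by $s+\one_S$.

4. Apply RCRT for a single number to each cluster of the cyclic clustering with shift $s$.

\textbf{Output:} A MAP clustering and $\hat Y_1,\dots,\hat Y_N$.
\end{algorithm}

\section{Probability Bounds and Worst-Case Hardness}

\noindent In this section we compare how often the three hypotheses hold: the existence of a cutting point, the event $\mathcal E$, and the hypothesis of Theorem~\ref{thm:two}. We then show that the last one cannot simply be dropped. Write $\sigma=\max_l\sigma_l$.

If a cutting point exists, then the final endpoint of some arc $I_i$ is not interior to any other arc. The arcs are independent and uniformly rotated, so
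\[
\Pr(\text{a cutting point exists})\le N\big(1-\E\min(\Omega_1/\Gamma,1)\big)^{N-1}.
\]
For fixed variances this is exponentially small in $N$. For equal variances it already tends to zero when $\sigma\ge C\Gamma\log N/N$, with $C$ a large constant.

In contrast, $\mathcal E$ holds when all $|\Delta_{il}|<\Gamma/4$. The output $\hat\K$ of Algorithm~1 maximizes $\Pr(\hat\K=\K,\ \mathcal E)$ among all estimators. Hence every estimator $\K'$ satisfies
\[
\Pr(\hat\K=\K)\ge\Pr(\K'=\K)-2NLe^{-\Gamma^2/(32\sigma^2)}.
\]
The loss tends to zero as $NL\to\infty$ for $\sigma\le\Gamma/(6\sqrt{\log(NL)})$. Algorithm~2 needs no restriction on the noise.

\begin{cor}\label{cor}
For all variances, Algorithm~2 never returns a clustering that fails to maximize $\Pr(\K\mid R)$. It stops without an answer with probability at most
\[
\min\big\{2Le^{-\varepsilon^2N/2},\ 2NLe^{-\varepsilon^2\Gamma^2/(8\sigma^2)}\big\}.
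\]
In particular, if $N\to\infty$ and $\log L=o(N)$, it finds an exact MAP clustering with probability tending to one, uniformly in the variances.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:two}, we only have to bound the probability that there is no clustering of width at most $\varepsilon\Gamma$. For fixed $l$, the points $\langle\mu_i+\Delta_{il}\rangle_\Gamma$ are independent and uniform on $[0,\Gamma)$, whatever $\sigma_l$ is. By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart}, their empirical distribution function deviates from the uniform one by more than $u$ with probability at most $2e^{-2Nu^2}$. Take $u=\varepsilon/2$. Outside an event of probability at most $2Le^{-\varepsilon^2N/2}$, we have $|x_l(k)-k\Gamma/N|\le\varepsilon\Gamma/2$ for all $k$ and $l$. The cyclic clustering with shift $0$ then has width at most $\varepsilon\Gamma$.

The true clustering has width at most $\varepsilon\Gamma$ when all $|\Delta_{il}|\le\varepsilon\Gamma/2$. The Gaussian tail bound gives the second estimate.
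\end{proof}

For $L=2$ the MAP clustering is a linear assignment problem, which is polynomial on every input. This changes at $L=3$.

\begin{thm}\label{thm:hard}
Fix any ratio $\sigma/\Gamma>0$, and let $L=3$ and $\sigma_1=\sigma_2=\sigma_3=\sigma$. Finding a clustering that maximizes $\Pr(\K\mid R)$ is NP-hard, even when the numbers $r_{il}/\Gamma$ are rationals whose denominators are polynomial in $N$.
\end{thm}

\begin{proof}
Take $\Gamma=2\pi$ and $q=e^{-\sigma^2/2}$. Then $e^{-c(z)}$ is a positive multiple of
\[
Z(z)=\sum_{k\in\Z^3,\ k_1+k_2+k_3=0}q^{|k|^2}e^{\mathrm ik\cdot z}.
\]
Let $z^*=(0,2\pi/3,4\pi/3)$ and $\zeta=e^{2\pi\mathrm i/3}$. Writing $k=(-m-n,m,n)$ gives $Z(z^*)=b(q^2)$, where
\[
b(v)=\sum_{m,n\in\Z}\zeta^{m-n}v^{m^2+mn+n^2}=\prod_{n\ge1}\frac{(1-v^n)^3}{1-v^{3n}}
\]
by an identity of Borwein, Borwein and Garvan \cite{bbg}. Each factor equals $(1-v^n)^2/(1+v^n+v^{2n})$, which is positive and has negative derivative on $(0,1)$. So the Laplacian of $Z$ at $z^*$, which equals $-q\frac{d}{dq}b(q^2)$, is positive.

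The function $y\mapsto c(z^*+y)$ is invariant under translation by multiples of $\one$. It is also invariant under cyclic permutations of $y$, since a cyclic permutation of $z^*$ is a translate of $z^*$ modulo $2\pi$. Hence its gradient at $0$ vanishes, and its Hessian is a multiple of $\one\one^{\mathsf T}-3I$. The sign of the Laplacian of $Z$ shows that the multiple is positive. Therefore, for constants $\gamma,C_1>0$ depending only on $\sigma$,
\begin{equation}\label{eq:taylor}
\Big|c(z^*+y)-c(z^*)-\gamma\Big[\big(\textstyle\sum_ly_l\big)^2-3\sum_ly_l^2\Big]\Big|\le C_1\|y\|_\infty^3.
\end{equation}

We reduce from Numerical Three-Dimensional Matching, which is strongly NP-complete \cite[Problem SP16]{gj}. An instance consists of positive integers $a_{il}\le B$, for $i\le N$ and $l\le3$, with total $NB$ and with $B$ polynomial in $N$. The question is whether there is a clustering in which every triple sums to $B$. Put $r_{il}=z_l^*+ta_{il}$ with $t=2\pi/(CNB^3)$. Here $C>3$ is an integer depending only on $\sigma$, chosen so that $C_1N(tB)^3\le\gamma t^2/3$. Neither $\sum_{i,l}a_{il}$ nor $\sum_{i,l}a_{il}^2$ depends on the clustering. So by (\ref{eq:taylor}), up to a term independent of $\K$ and an error of at most $\gamma t^2/3$, the total cost $\sum_ic(r_i^{\K})$ equals
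\[
\gamma t^2\sum_{i=1}^N\Big(\sum_{l=1}^3a_{K_l(i),l}-B\Big)^2.
\]
The sum over $i$ is a nonnegative integer, and it vanishes exactly on the solutions of the instance. If a solution exists, every MAP clustering is therefore a solution.
\end{proof}

\section{Conclusion and Prospect}

\noindent Giving each sampler its own cyclic shift removes the cutting point from statistical RCRT for multiple numbers, and it replaces local search for the joint least squares problem by exact optimization. The same structure governs the full wrapped Gaussian posterior on typical observations, at every noise level, although the worst case is NP-hard.

These results concern the computation of the Bayes-optimal clustering. They do not assert that it equals the true clustering, which cannot be expected when the noise exceeds the spacing of the common residues. Two questions seem natural. The first is the best constant $\varepsilon$ in Theorem~\ref{thm:two}, which we expect to be far larger than ours. The second is whether exact MAP clustering remains tractable when $D$ is smaller than the least common multiple of the moduli, so that the quotients also carry information about the labels.

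\begin{thebibliography}{99}

\bibitem{aho}
R.~K. Ahuja, D.~S. Hochbaum, and J.~B. Orlin.
\newblock Solving the convex cost integer dual network flow problem.
\newblock {\em Management Science}, 49(7):950--964, 2003.

\bibitem{abb}
J.~M. Altschuler and E.~Boix-Adser\`a.
\newblock Wasserstein barycenters can be computed in polynomial time in fixed dimension.
\newblock {\em Journal of Machine Learning Research}, 22, 2021.

\bibitem{bt}
A.~Baernstein II and B.~A. Taylor.
\newblock Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space.
\newblock {\em Duke Mathematical Journal}, 43(2):245--268, 1976.

\bibitem{puma}
J.~M. Bioucas-Dias and G.~Valad\~ao.
\newblock Phase unwrapping via graph cuts.
\newblock {\em IEEE Transactions on Image Processing}, 16(3):698--709, 2007.

\bibitem{bbg}
J.~M. Borwein, P.~B. Borwein, and F.~G. Garvan.
\newblock Some cubic modular identities of Ramanujan.
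\newblock {\em Transactions of the American Mathematical Society}, 343(1):35--47, 1994.

\bibitem{dss}
J.~Delon, J.~Salomon, and A.~Sobolevski.
\newblock Fast transport optimization for Monge costs on the circle.
\newblock {\em SIAM Journal on Applied Mathematics}, 70(7):2239--2258, 2010.

\bibitem{source}
N.~Du, Z.~Wang, and H.~Xiao.
\newblock Statistical robust Chinese remainder theorem for multiple numbers: Wrapped Gaussian mixture model.
\newblock arXiv:1811.11339, 2018.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock Freeman, 1979.

\bibitem{ginibre}
J.~Ginibre.
\newblock General formulation of Griffiths' inequalities.
\newblock {\em Communications in Mathematical Physics}, 16:310--328, 1970.

\bibitem{guoxia}
G.~Guo and X.-G. Xia.
\newblock Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors.
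\newblock arXiv:2609.22615, 2026.

\bibitem{ks}
V.~Kolmogorov and A.~Shioura.
\newblock New algorithms for convex cost tension problem with application to computer vision.
\newblock {\em Discrete Optimization}, 6(4):378--393, 2009.

\bibitem{lorentz}
G.~G. Lorentz.
\newblock An inequality for rearrangements.
\newblock {\em American Mathematical Monthly}, 60(3):176--179, 1953.

\bibitem{massart}
P.~Massart.
\newblock The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\newblock {\em Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{murota}
K.~Murota.
\newblock {\em Discrete Convex Analysis}.
\newblock SIAM, 2003.

\bibitem{rsd}
O.~Regev and N.~Stephens-Davidowitz.
\newblock An inequality for Gaussians on lattices.
\newblock {\em SIAM Journal on Discrete Mathematics}, 31(2):749--757, 2017.

\bibitem{schrijver}
A.~Schrijver.
\newblock A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
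\newblock {\em Journal of Combinatorial Theory, Series B}, 80(2):346--355, 2000.

\bibitem{mle}
W.~Wang, X.~Li, W.~Wang, and X.-G. Xia.
\newblock Maximum likelihood estimation based robust Chinese remainder theorem for real numbers and its fast algorithm.
\newblock {\em IEEE Transactions on Signal Processing}, 63(13):3317--3331, 2015.

\bibitem{closed}
W.~Wang and X.-G. Xia.
\newblock A closed-form robust Chinese remainder theorem and its performance analysis.
\newblock {\em IEEE Transactions on Signal Processing}, 58(11):5655--5666, 2010.

\bibitem{later}
H.~Xiao, N.~Du, Z.~T. Wang, and G.~Xiao.
\newblock Statistical robust Chinese remainder theorem for multiple numbers.
\newblock arXiv:1909.00225, 2019.

\bibitem{TSP2018}
H.~Xiao, Y.~Huang, Y.~Ye, and G.~Xiao.
\newblock Robustness in Chinese remainder theorem for multiple numbers and remainder coding.
\newblock {\em IEEE Transactions on Signal Processing}, 66(16):4347--4361, 2018.

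\bibitem{sparse}
H.~Xiao, Y.~Zhang, and G.~Xiao.
\newblock On the foundation of sparse sensing (Part I): Necessary and sufficient sampling theory and robust remaindering problem.
\newblock arXiv:2108.10423, 2021.

\end{thebibliography}

\end{document}
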